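\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Second-order theory of sequential estimation for covariate-adjusted response-adaptive designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clinical trial with a covariate-adjusted response-adaptive (CARA) design can be stopped once a confidence ellipsoid for the treatment effects is small enough. Chang and Park showed that the ratio of the expected stopping time to the optimal fixed sample size $n$ tends to one. For the same rule in smooth generalized linear models, we prove that the expected stopping time is $n+\kappa\sqrt n+b\log n+O(1)$, with explicit coefficients. The logarithmic term is caused by response adaptation. The coefficient $\kappa$ is positive exactly when the largest eigenvalue of the limiting covariance matrix is multiple. We also find the limit law of the stopping time and the expected treatment counts up to a bounded error. The coverage error, and the error of the joint normal approximation to the estimates and allocation proportions, are $O(n^{-1/2+\epsilon})$. After smoothing over the critical value, the coverage has an explicit term of order $n^{-1/2}$, which is never negative. The coefficients are evaluated for some logistic models.

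\medskip
\noindent Key words: covariate adjustment, nonlinear renewal theory, response-adaptive design, second-order efficiency, stopping time.
\end{abstract}

\section{Introduction}

A response-adaptive trial uses the outcomes already observed to give later patients a better chance of receiving a good treatment. When the best treatment varies between patients, the assignment should also depend on covariates. Zhang, Hu, Cheung and Chan (2007) gave a general framework for such CARA designs. They proved consistency and asymptotic normality of the estimates and allocation proportions for a non-random sample size. Recent extensions that also balance covariates are due to Fang and Ma (2026) and Tu and Hu (2026).

The sample size $n$ needed for a given precision depends on unknown parameters. Chang and Park (2011) therefore stop at the first time $\tau$ at which the longest axis of the confidence ellipsoid is at most $2\delta$. Their main theorem is of the type of Chow and Robbins (1965). As $\delta\to0$, both $\tau/n$ and $E\tau/n$ tend to one, the coverage tends to its nominal value, and the allocation obeys the same limit theorems as for a fixed sample size. Park and Chang (2013) consider a multistage version. The theorem does not say how many extra patients are used or how large the coverage error is. Remark 2 of Chang and Park (2011) notes that the second-order term of the stopping time is not provided.

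Much more is known for independent observations. For smooth stopping statistics, nonlinear renewal theory typically gives $E\tau-n=O(1)$ (Woodroofe 1977; Lai and Siegmund 1979), and Nagai and Zhang (2006) allow larger perturbations of the random walk. Woodroofe and Keener (1987) expand the law of the stopped sum. Chang (1996) proves asymptotic normality of a stopping time for fixed-size regions in generalized linear models. In sequential testing, ties between competing random walks produce a square-root term given by an expected Gaussian maximum (Dragalin, Tartakovsky and Veeravalli 2000; see also Liu and Song 2026). Our square-root term is a matrix analogue of theirs. For adaptive data, Woodroofe and Coad (1997) expand coverage probabilities averaged over the parameter in normal linear models. Halder et al.\ (2026) give a Berry--Esseen bound for a regularized bandit at a fixed horizon. We know of no expansion of $E\tau$, and no rate for the coverage, for the CARA procedure.

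Two features separate this problem from classical renewal theory. Every past estimate affects the accumulated information, so the stopping statistic is not a small perturbation of a random walk. Also, the largest eigenvalue is not differentiable where it is multiple. This case cannot be set aside, since it occurs both in symmetric trials and at optimal allocations.

In this paper we treat both features together and prove that
\[
 E\tau=n+\kappa\sqrt n+b\log n+O(1).
\]
Each of the two middle terms can be nonzero, so the bounded excess of the classical theory fails in two distinct ways. We also sharpen the conclusions on coverage and allocation. The normal approximation at $\tau$ has error $O(n^{-1/2+\epsilon})$. By comparison, general results on random sums give only about $n^{-1/4}$ for an index that fluctuates by $\sqrt n$ (Landers and Rogge 1976). No non-lattice condition is imposed, so binary responses and discrete covariates are covered.

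Section 2 states the results, Section 3 evaluates the coefficients for logistic models, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Sequential Estimation of Treatment Effect}

There are $K\ge2$ treatments. Subject $m$ has a covariate $\xi_m\in\mathbb R^p$ and potential responses $Y_{m,1},\dots,Y_{m,K}$. These data are identically distributed and independent of the history $\F_{m-1}$ of the earlier subjects. For known functions $\mu_k$ and $v_k$,
\[
 E[Y_{m,k}\mid\xi_m]=\mu_k(\xi_m'\theta_k),\qquad
 \mathrm{Var}(Y_{m,k}\mid\xi_m)=v_k(\xi_m'\theta_k).
\]
The parameter $\theta=(\theta_1',\dots,\theta_K')'$ lies in $\Theta=\prod_k\Theta_k\subset\mathbb R^d$, where $d=Kp$. The assignment $X_m$ is a coordinate vector of $\mathbb R^K$, independent of the responses of subject $m$ given $\F_{m-1}$ and $\xi_m$. Put $N_m=\sum_{i\le m}X_i$ and $z_m=X_m\otimes\xi_m$.

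Let $g_k=\dot\mu_k/v_k$ and $\lambda_k=\dot\mu_k^2/v_k$, where a dot denotes a derivative. We omit the subscript $k$ when it is the treatment that the subject receives, and we omit the argument when it is $z'\theta$. The estimate $\hat\theta_m$ is a measurable maximizer over $\Theta$ of the quasi-likelihood
\[
 \ell_m(t)=\sum_{i\le m}\int_0^{z_i't}g(u)\{Y_i-\mu(u)\}\,du .
\]
The first $Km_0$ subjects are assigned by restricted randomization, with $m_0$ fixed. Afterwards,
\[
 P(X_{m,k}=1\mid\F_{m-1},\xi_m)=\pi_k(\hat\theta_{m-1},\xi_m).
\]
Write $E_t$ for expectation over one subject who is assigned with probabilities $\pi_k(t,\xi)$ and whose responses follow the true model. Set
\[
 \nu(t)=E_tX,\quad I(t)=E_t[\lambda zz'],\quad
 \nu=\nu(\theta),\quad I=I(\theta),\quad V=I^{-1}.
\]
Thus $t$ enters $I(t)$ only through the allocation. We assume the following.
\begin{itemize}
\item[(C1)] The covariate is bounded, $E\xi\xi'$ is nonsingular, and the responses have moments of all orders. The set $\Theta$ is compact and $\theta$ is an interior point. The functions $\mu_k,v_k$ are infinitely differentiable on $\mathbb R$, with $\dot\mu_k>0$ and $v_k>0$.
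\item[(C2)] The $\pi_k(t,x)$ are positive, sum to one, and are continuous in $t\in\Theta$. Moreover $|\pi_k(t,x)-\pi_k(\theta,x)|\le C|t-\theta|$ on the support of $\xi$.
\item[(C3)] The functions $\nu(t)$ and $I(t)$ have three continuous derivatives near $\theta$.
\end{itemize}

Let $H$ be a $d\times h$ matrix of rank $h$. The target is $\gamma=H'\theta$, estimated by $\hat\gamma_m=H'\hat\theta_m$. Define
\[
 \hat J_m=\sum_{i\le m}\lambda(z_i'\hat\theta_m)z_iz_i',\qquad
 Q_m=(\hat\gamma_m-\gamma)'(H'\hat J_m^{-1}H)^{-1}(\hat\gamma_m-\gamma).
\]
Let $P(\chi^2_h\le C_\alpha^2)=1-\alpha$ and fix $n_0\ge Km_0$. The rule of Chang and Park is
\begin{equation}\label{rule}
 \tau=\inf\{m\ge n_0:\ \hat J_m\text{ is nonsingular and }
 C_\alpha^2\Lambda_{\max}(H'\hat J_m^{-1}H)\le\delta^2\},
\end{equation}
where $\Lambda_{\max}$ and $\Lambda_{\min}$ denote extreme eigenvalues. The final ellipsoid covers $\gamma$ when $Q_\tau\le C_\alpha^2$. Their Theorem 1 concerns $H=\Id$, and their Theorem 2 concerns contrasts. Up to rounding, the optimal fixed sample size is
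\[
 n=C_\alpha^2\Lambda/\delta^2,\qquad \Lambda=\Lambda_{\max}(H'VH).
\]

To state the result we need a Gaussian vector, a convex function and a bias operator. The contribution of one subject is
\[
 \zeta=(\zeta^{(1)},\dots,\zeta^{(4)})
 =\bigl((Y-\mu)gz,\ (Y-\mu)\dot gzz',\ \lambda zz'-I,\ X-\nu\bigr).
\]
Its mean is $\bar\zeta(t)=E_t\zeta=(0,0,I(t)-I,\nu(t)-\nu)$. Let $\Omega$ be its covariance under $E_\theta$, and let $\E$ be the range of $\Omega$. Since the $\pi_k$ are positive, $\zeta\in\E$ almost surely under any assignment. Define operators on $\E$ by
\[
 Ax=D\bar\zeta(\theta)\,Vx^{(1)},\qquad
 \Gamma=(\Id+A)\Omega(\Id+A)'+A\Omega A'.
\]
We have $A^2=0$, so $\Gamma$ is nonsingular on $\E$. Let $G\sim N(0,\Gamma)$. With $\Pi=(H'VH)^{-1/2}H'V$, the vector $Z=\Pi G^{(1)}$ is standard normal in $\mathbb R^h$.

Let $r$ be the multiplicity of $\Lambda$. Let the columns of the $h\times r$ matrix $W$ be an orthonormal basis of its eigenspace, and put $B=\Lambda^{-1/2}VHW$. For $x\in\E$ set
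\[
 T(x)=B'\bigl\{x^{(3)}+E_\theta[(z'Vx^{(1)})\dot\lambda zz']\bigr\}B,\qquad
 f(x)=-\Lambda_{\min}(T(x)).
\]
The function $f$ is convex, Lipschitz and positively homogeneous.

Finally, with $V_{\cdot j}$ the $j$th column of $V$, define
\begin{align}
 \beta&=-\tfrac12VE_\theta[(z'Vz)g\ddot\mu z]
        -V\sum_{j=1}^d\partial_jI(\theta)V_{\cdot j},\label{beta}\\
 \LL F&=DF(\theta)\beta+\tfrac12\sum_{j,l}V_{jl}\,\partial_j\partial_lF(\theta).\notag
\end{align}
The first term of $\beta$ is the usual bias coefficient of Cordeiro and McCullagh (1991). The second is a bias due to adaptation, of the kind studied by Coad and Woodroofe (1998). Let $\mathbf u$ be a unit eigenvector for the least eigenvalue of $T(G)$, and let $p_h$ be the density of $|Z|$. The coefficients are
\begin{gather*}
 \kappa=Ef(G),\qquad b=-E[\mathbf u'B'(\LL I)B\mathbf u],\\
 c(x)=\tfrac12p_h(x)\frac{d}{dx}E\bigl[f(G)\bigm||Z|=x\bigr].
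\end{gather*}
The derivative is taken from the right. The proofs show that it exists and that $b$ does not depend on the choice of $\mathbf u$.

\begin{theorem}\label{main}
Assume (C1)--(C3), let $\epsilon>0$, and let $\delta\to0$. The stopping time (\ref{rule}) has the following properties.
\begin{itemize}
\item[(i)] The vector $\bigl((\tau-n)/\sqrt n,\ \sqrt\tau(\hat\theta_\tau-\theta),\ \sqrt\tau(N_\tau/\tau-\nu)\bigr)$ converges in law to $(f(G),VG^{(1)},G^{(4)})$. All moments of its first component converge.
\item[(ii)] $E\tau=n+\kappa\sqrt n+b\log n+O(1)$.
\end{itemize}
The coverage satisfies
\begin{itemize}
\item[(iii)] $\sup_{x\ge0}|P(Q_\tau\le x^2)-P(\chi_h^2\le x^2)|=O(n^{-1/2+\epsilon})$;
\item[(iv)] for every infinitely differentiable $w$ with compact support in $(0,\infty)$,
\[
 \sqrt n\int w(x)\{P(Q_\tau\le x^2)-P(\chi_h^2\le x^2)\}\,dx\ \longrightarrow\ \int w(x)c(x)\,dx .
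\]
\end{itemize}
The allocation satisfies
\begin{itemize}
\item[(v)] $EN_\tau=\nu E\tau+(\LL\nu)\log n+O(1)$;
\item[(vi)] uniformly over convex Borel sets $\mathcal C$,
\[
 P\bigl\{\sqrt\tau(\hat\theta_\tau-\theta,\ N_\tau/\tau-\nu)\in\mathcal C\bigr\}
 =P\{(VG^{(1)},G^{(4)})\in\mathcal C\}+O(n^{-1/2+\epsilon}).
\]
\end{itemize}
\end{theorem}

Part (ii) reduces the error $o(n)$ in the efficiency statement of Chang and Park to $O(1)$. Taking $x=C_\alpha$ in (iii) shows that the coverage is $1-\alpha+O(\delta^{1-2\epsilon})$. The covariance of $G^{(4)}$ is $\mathrm{diag}(\nu)-\nu\nu'+2D\nu(\theta)VD\nu(\theta)'$, which is their matrix $\Sigma$. Thus (vi) is a joint version of their two central limit theorems, with a rate.

\begin{remark}\rm
The allocation at stage $m$ has a bias of order $1/m$, and these biases add up to the logarithmic terms in (ii) and (v). If $\pi(t,x)$ does not depend on $t$, both terms vanish.
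\end{remark}

\subsection{The whole parameter and subsets of parameters}

The choice of $H$ determines the multiplicity $r$, and hence the order of the excess sample size.

\begin{theorem}\label{signs}
Assume (C1)--(C3).
\begin{itemize}
\item[(i)] If $r=1$, then $\kappa=0$. If $r\ge2$, then $\kappa>0$.
\item[(ii)] If $E[T(G)\mid Z]$ is almost surely a multiple of the identity, then $c\equiv0$. Otherwise $c(x)>0$ for every $x>0$, and the supremum in Theorem \ref{main}(iii) is eventually at least a positive multiple of $n^{-1/2}$.
\item[(iii)] Suppose that $H=\Id$ and that $\pi(\theta,\cdot)$ minimizes $n$ among positive allocation functions. Then $r\ge K$, and so $\kappa>0$.
\end{itemize}
\end{theorem}

For a single contrast the excess is therefore at most logarithmic. For the whole parameter under an optimal allocation it has exact order $\sqrt n$.

\section{Numerical Examples}

The values below come from the formulas of Section 2. No simulation is involved.

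\subsection{Treatment Allocation Rule}

Take $K=2$ and, for a fixed tuning constant $T_0>0$,
\[
 \pi_1(t,x)=\bigl[1+\exp\{-x'(t_1-t_2)/T_0\}\bigr]^{-1}.
\]
For $T_0=1$ this is the rule of Rosenberger, Vidyashankar and Agarwal (2001). It satisfies (C2) and (C3) whenever (C1) holds.

\subsection{Application to Logistic Models}

In the logistic model $g=1$, $\lambda=v=\mu(1-\mu)$ and $\dot\lambda=\ddot\mu=v(1-2\mu)$. Suppose that $\xi$ consists of an intercept and a bounded covariate symmetric about zero. If the treatments have equal intercepts and opposite slopes, the two blocks of $I$ have the same eigenvalues. Hence $\kappa>0$ for $H=\Id$. To obtain closed forms, we now take $\xi\equiv1$.

First let $\theta_1=\theta_2$ and $H=\Id$. Then $V=(2/v)\Id$, and $T(G)$ is diagonal with entries $2G^{(4)}_k+(1-2\mu)(VG^{(1)})_k$. The difference of these entries has variance $4\sigma^2$, where
\[
 \sigma^2=1+\{(T_0^{-1}+1-2\mu)^2+T_0^{-2}\}/v .
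\]
Thus $\kappa=\sigma E|N(0,1)|$, and $b=0$ by symmetry. Also $c>0$ unless $T_0^{-1}=2\mu-1$. For $\mu=1/2$, $T_0=1$, $\alpha=0.05$ and $\delta=0.3$, we get $n\approx533$ and $\kappa\sqrt n\approx55$. This is three times the corresponding term for equal randomization.

Next let $\theta_1=-\theta_2>0$ and $H=(1,-1)'$, so that $r=1$. The success probabilities $\mu_1$ and $\mu_2=1-\mu_1$ give a common variance $v$. By (\ref{beta}), $\beta_k=\{\mu_k-\frac12-(1-\nu_k)/T_0\}/(v\nu_k)$. Therefore
\[
 \LL\nu_1=\frac{2\mu_1-1+(\nu_1-\nu_2)/T_0}{2vT_0},\qquad
 b=\Bigl(\frac1{\nu_2}-\frac1{\nu_1}\Bigr)\LL\nu_1>0 .
\]
For $\mu_1=2/3$ and $T_0=1$ this gives
\[
 E\tau=n+\tfrac{63}8\log n+O(1),\qquad
 EN_{\tau,1}=\tfrac45E\tau+\tfrac{21}{10}\log n+O(1).
\]
The excess is unbounded although the stopping statistic is smooth.

\section{Discussion}

We have determined the expected number of patients on each treatment up to a bounded error, without changing the design or the stopping rule. The expansion separates the effect of tied eigenvalues from the accumulated bias of adaptive allocation. When ties affect the smoothed coverage at order $n^{-1/2}$, they raise it.

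Our conditions require more smoothness of the allocation than those of Chang and Park. Some strengthening is needed, since $b$ involves second derivatives. We have also assumed a known variance function and moments of all orders, as in logistic and Poisson regression. We have not identified the bounded terms in Theorem \ref{main}(ii) and (v). At a single critical value we prove only the bound (iii), since the exact term in (iv) requires smoothing.

\section*{Appendix A}

Constants $C$ may change from line to line. Write $R_m=O_*(m^s)$ if the $L^q$ norm of $\max_{m\le j\le2m}|R_j|$ is $O(m^s)$ for every finite $q$. By the Burkholder and Doob inequalities, a martingale whose increments are bounded in every $L^q$ is $O_*(m^{1/2})$. We use three standard facts about normal laws in a fixed dimension.
\begin{itemize}
\item[(N1)] The total variation distance between $N(x,\Gamma_1)$ and $N(0,\Gamma)$ is at most $C(|x|+|\Gamma_1-\Gamma|)$.
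\item[(N2)] If $|F|\le1$, its convolution with a normal law of covariance at least $t\,\Id$ has $k$th derivatives bounded by $C_kt^{-k/2}$.
\item[(N3)] A fixed nonsingular normal vector lies within distance $s$ of the boundary of a convex set with probability at most $Cs$, uniformly over the set (Bhattacharya and Ranga Rao 1976, Section 3).
\end{itemize}

Let $\zeta_i$ be the value of $\zeta$ for subject $i$. Put
\[
 U_m=\sum_{i\le m}\zeta_i,\quad \eta_i=\zeta_i-E[\zeta_i\mid\F_{i-1}],\quad
 M_m=\sum_{i\le m}\eta_i,\quad S_m=U_m^{(1)}=M_m^{(1)} .
\]
Let $\Phi(J)=\Lambda/\Lambda_{\max}(H'J^{-1}H)$, with $\Phi(J)=0$ for singular $J$. Then $\tau$ is the first $m\ge n_0$ with $\Phi(\hat J_m)\ge n$.

\begin{lemma}\label{expand}
We have $U_m=O_*(m^{1/2})$ and
\begin{align}
 \hat\theta_m-\theta&=VS_m/m+\psi(U_m)/m^2+O_*(m^{-3/2}),\label{th}\\
 \hat J_m&=mI+U_m^{(3)}+E_\theta[(z'VS_m)\dot\lambda zz']+O_*(1),\label{J}\\
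 \Phi(\hat J_m)&=m-f(U_m)+O_*(1).\label{Phi}
\end{align}
Here $S_m$ is held fixed under $E_\theta$, and $\psi$ is a homogeneous quadratic map with $E\psi(G)=\beta$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{expand}}\\
Let $e_i=Y_i-\mu(z_i'\theta)$. Let $S_m^*$ be the supremum of $|\sum_{i\le m}e_ig(z_i't)z_i|$ over $t$ in a ball containing $\Theta$. For $q>d$, Sobolev's inequality bounds this supremum by the $L^q(dt)$ norms of the sum and its derivative. Both are martingales for each $t$, so $S_m^*=O_*(m^{1/2})$. Since $g$ and $\dot\mu$ are bounded below on compact sets,
\[
 \ell_m(t)-\ell_m(\theta)\le S_m^*|t-\theta|-C^{-1}\sum_{i\le m}\{z_i'(t-\theta)\}^2 .
\]
For $i>Km_0$, the matrix $E[z_iz_i'\mid\F_{i-1}]$ is block diagonal. Its $k$th block is at least $E[\min_t\pi_k(t,\xi)\xi\xi']$, which is positive definite. Azuma's inequality gives $\Lambda_{\min}(\sum_{i\le m}z_iz_i')\ge m/C$ except with exponentially small probability. As $\Theta$ is bounded, $\Delta:=\hat\theta_m-\theta=O_*(m^{-1/2})$.

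Let $F_i$ be a fixed function of the data of subject $i$, with moments of all orders under each treatment. By (C2), $|E_tF-E_\theta F|\le C|t-\theta|$. Splitting off the martingale part gives $\sum_{i\le m}(F_i-E_\theta F)=O_*(m^{1/2})$. In particular $U_m=O_*(m^{1/2})$.

Except with probability $O(m^{-q})$ for every $q$, the estimate is interior and $\nabla\ell_m(\hat\theta_m)=0$. Taylor expansion of this equation gives
\[
 0=S_m+(U_m^{(2)}-U_m^{(3)}-mI)\Delta
 -\tfrac m2E_\theta[(z'\Delta)^2(2\dot g\dot\mu+g\ddot\mu)z]+O_*(m^{-1/2}).
\]
Hence $\Delta=VS_m/m+O_*(m^{-1})$. Substituting this back proves (\ref{th}), with
\[
 \psi(x)=V(x^{(2)}-x^{(3)})Vx^{(1)}
 -\tfrac12VE_\theta[(z'Vx^{(1)})^2(2\dot g\dot\mu+g\ddot\mu)z].
\]
The components $\zeta^{(1)}$ and $\zeta^{(3)}$ are uncorrelated, and $gv=\dot\mu$. The definition of $\Gamma$ therefore gives $\Cov(G^{(1)})=I$ and
\[
 E[G^{(2)}VG^{(1)}]=E_\theta[(z'Vz)\dot g\dot\mu z],\qquad
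 E[G^{(3)}VG^{(1)}]=\sum_j\partial_jI(\theta)V_{\cdot j}.
\]
Thus $E\psi(G)=\beta$. Expanding $\lambda$ gives (\ref{J}).

For a small symmetric matrix $J$, we have $H'(I+J)^{-1}H=H'VH-H'VJVH+O(|J|^2)$. First-order perturbation on the top eigenspace gives $\Phi(I+J)=1+\Lambda_{\min}(B'JB)+O(|J|^2)$. Since $\Phi$ is homogeneous and $\Phi(\hat J_m)\le Cm$, (\ref{Phi}) follows from (\ref{J}). \hfill$\Box$

\subsection*{A.1\quad Approximations for a fixed sample size}

For $1\le i\le m$ put $C_{im}=\Id+(\sum_{j=i}^{m-1}j^{-1})A$ and $c_i=1+\log(m/i)$. Because $A^2=0$, we have $C_{im}=C_{jm}C_{ij}$ for $i\le j\le m$, and $|C_{im}|+|C_{im}^{-1}|\le Cc_i$. Let $\eta_0^*,\eta_1^*,\dots$ be independent $N(0,\Omega)$ vectors, independent of the trial. Define
\[
 L_m=M_m+\sum_{j=1}^{m-1}\frac{AM_j}{j}=\sum_{i=1}^mC_{im}\eta_i,\qquad
 G_{jm}=\sum_{i=j+1}^mC_{im}\eta_i^* .
\]
The coefficients of $A$ in the $C_{im}$ have sum $m-1$ and sum of squares $2m+O(\log2m)$. Hence
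\begin{equation}\label{cov}
 \Cov(G_{0m})=m\Gamma+O(\log2m).
\end{equation}
The terms with $i\ge m/2$ also show that $\Cov(G_{jm})\ge C^{-1}(m-j)\Id$.

The next proof uses Lindeberg's replacement method with an induction, in the spirit of Bolthausen (1982).

\begin{lemma}\label{normal}
Uniformly over 1-Lipschitz functions $F$ on $\E$ and over $1\le j\le m$:
\begin{itemize}
\item[(a)] $|EF(L_m)-EF(\sqrt m\,G)|\le C$.
\item[(b)] $\|E[F(L_m)\mid\F_j]-F_j(C_{jm}L_j)\|_2\le C\log2m$, where $F_j(x)=EF(x+G_{jm})$.
\end{itemize}
Moreover,
\begin{itemize}
\item[(c)] for fixed $0<\epsilon<1/2$, the laws of $L_m+m^{\epsilon/2}\eta_0^*$ and $\sqrt m\,G$ are at total variation distance $O(m^{-1/2}\log2m)$.
\end{itemize}
Part (a) also holds for a sum of $m$ independent copies of $\zeta$ under $E_\theta$, with $\Omega$ in place of $\Gamma$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{normal}}\\
For $\rho\in\{0,1\}$ and $t\ge1$, say that a smooth $F$ has type $(\rho,t)$ if $\sup|D^kF|\le C_kt^{(\rho-k)/2}$ for all $k\ge\rho$. The bounds below depend on $F$ only through the constants $C_k$. For such an $F$, (N2) shows that $F_i$ has type $(\rho,t_i)$, where $t_i=t+m-i$. Let
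\[
 \Psi_i(x)=E_\theta F_i(x+C_{im}\zeta)-EF_i(x+C_{im}\eta_i^*).
\]
The first two moments of $\zeta$ and $\eta_i^*$ agree. By Taylor's formula, $c_i^{-3}t_i^{(3-\rho)/2}\Psi_i$ has type $(0,t_i)$.

Put $x_1=0$ and $x_i=C_{i-1,m}L_{i-1}$ for $i\ge2$. Then $x_{i+1}=x_i+C_{im}\eta_i$, and
\begin{equation}\label{step}
 E[F_i(x_{i+1})-F_{i-1}(x_i)\mid\F_{i-1}]=\Psi_i(x_i)+\vartheta_i,\qquad
 \|\vartheta_i\|_2\le Cc_i^2i^{-1/2}t_i^{(\rho-2)/2}.
\end{equation}
To verify the bound, subtract from $y\mapsto F_i(x_i+C_{im}y)$ its linear Taylor polynomial at zero. This does not alter $\vartheta_i$, since $\eta_i$ and $\zeta$ are both centered. The remaining function vanishes at zero and has gradient at most $Cc_i^2t_i^{(\rho-2)/2}|y|$. Removing the centering $\bar\zeta(\hat\theta_{i-1})$ and changing $E_{\hat\theta_{i-1}}$ to $E_\theta$ each cost at most $Cc_i^2t_i^{(\rho-2)/2}|\hat\theta_{i-1}-\theta|$. For $i\le Km_0$ the gradient bound alone suffices.

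The differences in (\ref{step}) sum to $F(L_m)-EF(G_{0m})$. The sum of the $\|\vartheta_i\|_2$ is $O(m^{-1/2}\log2m)$ if $\rho=0$, and $O(1)$ if $\rho=1$. The $\Psi_i$ with $i\le m/2+1$ contribute $O(m^{(\rho-1)/2})$. For larger $i$, the normal vector $C_{i-1,m}G_{0,i-1}$ has covariance at least $C^{-1}m\,\Id$. Smoothing $F_i$ by it before applying Taylor's formula gives
\begin{equation}\label{gauss}
 E\Psi_i(C_{i-1,m}G_{0,i-1})=O(m^{(\rho-3)/2}).
\end{equation}

We claim that for each integer $l\ge0$, all $m$, and all $F$ of type $(0,t)$,
\begin{equation}\label{boot}
 |EF(L_m)-EF(G_{0m})|\le C(t^{-l/2}+m^{-1/2}\log2m),
\end{equation}
where $C$ may depend on $l$. This is trivial for $l=0$. Assume it for $l$. For $i>m/2+1$, apply it at sample size $i-1$ to the function $t_i^{3/2}\Psi_i(C_{i-1,m}\,\cdot\,)$. With (\ref{gauss}), this gives
\[
 |E\Psi_i(x_i)|\le Cm^{-3/2}+Ct_i^{-3/2}(t_i^{-l/2}+m^{-1/2}\log2m).
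\]
Summing over $i$ proves (\ref{boot}) for $l+1$.

A 1-Lipschitz function is within $C$ of its convolution with a standard normal law, and that convolution has type $(1,1)$. For this type, (\ref{gauss}) and (\ref{boot}) with $l=1$ give
\[
 |E\Psi_i(x_i)|\le Cm^{-1}+Ct_i^{-1}(t_i^{-1/2}+m^{-1/2}\log2m),\qquad i>m/2+1.
\]
The sum is bounded. By (\ref{cov}), $G_{0m}$ and $\sqrt m\,G$ can be coupled at bounded $L^1$ distance. This proves (a). The independent case is the same argument with $A=0$ and $\vartheta_i=0$.

For (b), sum (\ref{step}) over $i>j$, condition on $\F_j$, and use $\sup|\Psi_i|\le Cc_i^3/t_i$. For (c), apply (\ref{boot}) with $t=m^\epsilon$ and $l\ge1/\epsilon$ to $F(x)=P(x+\sqrt t\,\eta_0^*\in\mathcal B)$, where $\mathcal B$ is any Borel set. Then use (\ref{cov}) and (N1). \hfill$\Box$

\medskip
We next need a substitute for differentiability of $f$. Fix an orthonormal basis $(o_l)$ of $\E$, with associated $\ell^1$ norm $|\cdot|_1$. For $s>0$ put
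\begin{align*}
 \nabla_sf(x)&=s^{-1}\sum_l\{f(x+so_l)-f(x)\}o_l,\\
 \omega_s(x)&=s^{-1}\sum_l\{f(x+so_l)+f(x-so_l)-2f(x)\}.
\end{align*}
Both functions are bounded by $C$ and are $C/s$-Lipschitz. If $|y_1|_1,|y_2|_1\le s/2$, then
\begin{equation}\label{convex}
 |f(x+y_1)-f(x+y_2)-\nabla_sf(x)\cdot(y_1-y_2)|\le3\omega_s(x)|y_1-y_2|_1 .
\end{equation}
Indeed, subtract from $f(x+\cdot)$ a supporting affine function at zero. The difference is convex, and lies between $0$ and $s\omega_s(x)$ on the $\ell^1$ ball of radius $s$. It is therefore $2\omega_s(x)$-Lipschitz on the ball of radius $s/2$. Each coordinate of the supporting slope is within $\omega_s(x)$ of that of $\nabla_sf(x)$, which gives (\ref{convex}).

By (N2), $x\mapsto Ef(x+\sqrt m\,G)$ has second derivatives $O(m^{-1/2})$. Writing $\bar p=E\nabla f(G)$, we obtain
\begin{equation}\label{smooth}
 E\omega_s(\sqrt m\,G)+|E\nabla_sf(\sqrt m\,G)-\bar p|\le Cs/\sqrt m .
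\end{equation}

\begin{lemma}\label{fixed}
We have $\|U_m-L_m\|_q=O(\log2m)$ for every $q$. Moreover,
\[
 EU_m=(\LL\bar\zeta)\log m+O(1),\qquad Ef(U_m)=\kappa\sqrt m+b\log m+O(1).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{fixed}}\\
Write $U_m-L_m=\sum_{j=0}^{m-1}D_j$, where $D_0=E\zeta_1$ and $D_j=E[\zeta_{j+1}\mid\F_j]-AM_j/j$ for $j\ge1$. By (C3) and (\ref{th}),
\[
 D_j=j^{-2}\bigl\{D\bar\zeta(\theta)\psi(U_j)+\tfrac12D^2\bar\zeta(\theta)[VS_j,VS_j]\bigr\}+O_*(j^{-3/2}).
\]
Thus $D_j=O_*(j^{-1})$, which proves the first assertion. Since $E\eta_i\eta_i'=\Omega+O(i^{-1/2})$, that assertion and (\ref{cov}) give $EU_jU_j'=j\Gamma+O(j^{3/4})$. Consequently
\[
 ED_j=j^{-1}\LL\bar\zeta+O(j^{-5/4}),
\]
and the formula for $EU_m$ follows.

Take $s=m^{3/8}$. By (\ref{smooth}), Lemma \ref{normal}(a) and the first assertion,
\begin{equation}\label{omega}
 E\omega_s(L_m)+E\omega_s(U_m)=O(m^{-1/8}).
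\end{equation}
Also $|U_m-L_m|_1\le m^{1/8}$ except with probability $O(m^{-q})$ for every $q$. So (\ref{convex}) and Lemma \ref{normal}(a) give
\begin{equation}\label{linear}
 Ef(U_m)=\kappa\sqrt m+\sum_{j=1}^{m-1}E[\nabla_sf(L_m)\cdot D_j]+O(1).
\end{equation}
By (\ref{cov}) and (N1), the laws of $x+G_{jm}$ and $\sqrt m\,G$ are at total variation distance at most $C\{|x|/\sqrt m+(jc_j^2+\log2m)/m\}$. Also $\|C_{jm}L_j\|_2\le Cc_j\sqrt j$. Lemma \ref{normal}(b) and (\ref{smooth}) now yield
\[
 \|E[\nabla_sf(L_m)\mid\F_j]-\bar p\|_2\le C\{m^{-1/8}+(j/m)^{1/3}\}.
\]
The vector $D_j$ is $\F_j$-measurable and $\|D_j\|_2\le C/j$. Replacing $\nabla_sf(L_m)$ by $\bar p$ in (\ref{linear}) therefore costs $O(1)$. The sum becomes $(\bar p\cdot\LL\bar\zeta)\log m+O(1)$.

Finally, $f$ is almost surely differentiable at $G$. The linear functional $x\mapsto-\mathbf u'T(x)\mathbf u$ is a subgradient there, so it equals the derivative for any choice of $\mathbf u$. Since $T(\LL\bar\zeta)=B'(\LL I)B$, we get $\bar p\cdot\LL\bar\zeta=b$. \hfill$\Box$

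\subsection*{A.2\quad The process near the stopping time}

It is enough to consider a fixed $0<\epsilon<1/100$. Put
\[
 \bar n=\lfloor n\rfloor,\qquad a=\lfloor n-n^{1/2+\epsilon}\rfloor,\qquad a'=\lceil n+n^{1/2+\epsilon}\rceil .
\]
Call an event \emph{negligible} if its probability is $O(n^{-q})$ for every $q$.

Since $\Phi(\hat J_m)\le Cm$, we have $\tau\ge n/C$. By (\ref{Phi}), $a<\tau<a'$ off a negligible event, and $P(\tau>m)=O(m^{-q})$ for $m\ge2n$. We may thus truncate $\tau$ to $[a+1,a']$. This changes every probability and expectation in Theorem \ref{main} by $O(n^{-q})$ for every $q$. From now on $\tau$ denotes the truncated stopping time.

Generate each assignment after the initial stage by comparing an independent uniform variable with the cumulative allocation probabilities, and include these variables in the filtration. Let $\tilde\zeta_i$ be the value of $\zeta_i$ that results from using the same uniform variable with $\pi(\theta,\xi_i)$. The $\tilde\zeta_i$ are centered, identically distributed, and independent of $\F_{i-1}$. For $m\ge a$ put
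\[
 \tilde U_m=U_a+\sum_{a<i\le m}\tilde\zeta_i,\qquad \Xi_m=m-n-f(U_m).
\]

\begin{lemma}\label{window}
(a) Off a negligible event,
\[
 |\Xi_\tau|\le n^\epsilon,\qquad
 \max_{a\le m\le a'}|U_m-\tilde U_m|\le n^{3\epsilon},\qquad
 \max_{a\le m\le a'}|\tilde U_m-U_a|\le n^{1/4+\epsilon}.
\]
(b) $\|\tau-n\|_q=O(\sqrt n)$ for every $q$, and $E|\Xi_\tau|=O(1)$.\\
(c) $E|(U_\tau-\tilde U_\tau)-(U_{\bar n}-\tilde U_{\bar n})|=O(1)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{window}}\\
Let $R^*$ be the largest absolute remainder in (\ref{Phi}) over $[a,a']$. It is bounded in every $L^q$. Let $Y_m^*=C(1+\sum_k|Y_{m,k}|)$, with $C$ so large that $Y_m^*$ dominates $|\Xi_m-\Xi_{m-1}|$ and $|\zeta_m-\tilde\zeta_m|$. Off a negligible event, $\Xi_{\tau-1}<R^*$ and $\Xi_\tau\ge-R^*$. Hence
\begin{equation}\label{over}
 \max(|\Xi_{\tau-1}|,|\Xi_\tau|)\le R^*+Y_\tau^* .
\end{equation}
This gives the first bound in (a). Together with $U_m=O_*(m^{1/2})$, it also gives the first bound in (b).

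We claim that, uniformly in $y\ge0$,
\begin{equation}\label{occupy}
 \sum_{a\le m\le a'}P(|\Xi_m|\le y)\le C(1+y).
\end{equation}
Let $\sigma$ be the first $m\in[a,a']$ with $|\Xi_m|\le y$, if there is one. Off a negligible event, $|E[\zeta_i\mid\F_{i-1}]|\le n^{-1/3}$ throughout $[a,a']$. Another such index $\sigma+j$ with $j>4y$ then forces $|M_{\sigma+j}-M_\sigma|\ge j/C$. The conditional fourth moments of the $\eta_i$ are bounded, so this has probability $O(j^{-2})$. Summing over $j$ proves (\ref{occupy}).

Since $Y_m^*$ is independent of $\F_{m-1}$, (\ref{over}) and (\ref{occupy}) give
\[
 EY_\tau^*\le ER^*+\sum_{a<m\le a'}E[Y_m^*1\{|\Xi_{m-1}|\le2Y_m^*\}]+o(1)\le C .
\]
This completes (b).

Given $\F_{i-1}$ and the covariate and responses of subject $i$, the two assignments differ with probability at most $C|\hat\theta_{i-1}-\theta|$. Off a negligible event, these bounds sum to at most $n^{2\epsilon}$ over $(a,a']$. The exponential of the number of discrepancies minus twice the running sum of the bounds is a supermartingale. So, off a negligible event, there are at most $3n^{2\epsilon}$ discrepancies, each of size at most $n^{\epsilon/2}$. This proves the second bound in (a). The third follows from Burkholder's inequality.

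The event $\{\tau\wedge\bar n<i\le\tau\vee\bar n\}$ belongs to $\F_{i-1}$. The expectation in (c) is therefore at most
\[
 CE\Bigl[|\tau-\bar n|\max_{a\le i\le a'}|\hat\theta_i-\theta|\Bigr]=O(1).\eqno\Box
\]

The next proof counts signed crossings of the boundary, in the manner of Rice's formula. This reduces the law at $\tau$ to laws at deterministic times.

\begin{lemma}\label{BE}
Uniformly over convex Borel sets $\mathcal C\subset\E$,
\[
 P(U_\tau\in\mathcal C)=P(\sqrt a\,G\in\mathcal C)+O(n^{-1/2+4\epsilon}).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{BE}}\\
By Lemmas \ref{normal}(c) and \ref{fixed}, we can construct $\bar U_a\sim N(0,a\Gamma)$ from $\F_a$ and independent randomness so that
\[
 P(|\bar U_a-U_a|>n^\epsilon)=O(n^{-1/2}\log n).
\]
It is independent of $(\tilde\zeta_i)_{i>a}$. Put $\bar U_m=\bar U_a+\sum_{a<i\le m}\tilde\zeta_i$ and $\bar\Xi_m=m-n-f(\bar U_m)$. With $\chi(u)=\min\{\max(u,0),1\}$, define
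\[
 k_m(x,y)=\chi(m+1-n-f(x+y))-\chi(m-n-f(x)),\qquad
 k_m=k_m(\bar U_m,\tilde\zeta_{m+1}).
\]
Unless stated otherwise, sums below run over $a\le m<a'$.

Off a negligible event, $\bar\Xi_a<0$, $\bar\Xi_{a'}>1$, and $|\bar U_m-\bar U_l|\le n^\epsilon|m-l|^{1/2}$ for all $l,m\in[a,a']$. On this event $\sum k_m=1$, and $k_m\ne0$ implies $|\bar\Xi_m|\le Cn^\epsilon$. Any two indices at which $|\bar\Xi|\le Cn^{3\epsilon}$ differ by $O(n^{3\epsilon})$, so $\sum|k_m|=O(n^{3\epsilon})$. Suppose in addition that $|\bar U_a-U_a|\le n^\epsilon$ and that the bounds of Lemma \ref{window}(a) hold. Then $|\bar\Xi_\tau|\le Cn^{3\epsilon}$, and $k_m\ne0$ implies $|\bar U_m-U_\tau|\le Cn^{3\epsilon}$. Let $\mathcal S$ be the set of points within this last distance of the boundary of $\mathcal C$. We obtain
\begin{equation}\label{rice}
 \Bigl|P(U_\tau\in\mathcal C)-\sum E[1_{\mathcal C}(\bar U_m)k_m]\Bigr|
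 \le\sum E[1_{\mathcal S}(\bar U_m)|k_m|]+O(n^{-1/2+4\epsilon}).
\end{equation}

For fixed $x,y$, the numbers $k_m(x,y)$ all have the same sign. Since $\sum_{m\in\mathbb Z}\chi'(m+u)=1$ for almost every $u$,
\begin{equation}\label{ksum}
 \sum_{m\in\mathbb Z}k_m(x,y)=1+f(x)-f(x+y),\qquad
 \sum_{m\in\mathbb Z}|k_m(x,y)|\le1+C|y| .
\end{equation}
Let $\varphi_m$ be the density of $\bar U_m$, so that $\varphi_m(x)=E\varphi_a(x-(\bar U_m-\bar U_a))$. In the Taylor expansion of the right side, the linear term has mean zero. The normal density $\varphi_a$ satisfies
\[
 \int\sup_{|y|\le s}|D^2\varphi_a(x-y)|\,dx\le Cn^{-1}(1+s/\sqrt n)^{\dim\E}.
\]
With $s^*=\max_{a\le m\le a'}|\bar U_m-\bar U_a|$, it follows that
\[
 \int\max_{a\le m\le a'}|\varphi_m-\varphi_a|\,dx
 \le Cn^{-1}E[(s^*)^2(1+s^*/\sqrt n)^{\dim\E}]=O(n^{-1/2+\epsilon}).
\]
By (\ref{ksum}), we may replace $\varphi_m$ by $\varphi_a$ in both sums in (\ref{rice}) at this cost. We may then extend the sums to all $m\in\mathbb Z$, because the added terms vanish off a negligible event. The first sum becomes
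\[
 \int_{\mathcal C}\bigl[1-\{E_\theta f(x+\zeta)-f(x)\}\bigr]\varphi_a(x)\,dx .
\]
The expression in braces is nonnegative by Jensen's inequality. Its integral against $\varphi_a$ over all of $\E$ is $O(n^{-1/2})$, by (N2) and $E_\theta\zeta=0$. The second sum is at most $CP(\bar U_a\in\mathcal S)$, which is $O(n^{-1/2+3\epsilon})$ by (N3). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}}\\
\emph{Parts (i), (iii) and (vi).} By Lemmas \ref{expand} and \ref{window}(a), off a negligible event,
\begin{gather*}
 (\tau-n)/\sqrt n,\qquad \sqrt\tau(\hat\theta_\tau-\theta),\qquad
 \sqrt\tau(N_\tau/\tau-\nu),\qquad \sqrt{Q_\tau}
\end{gather*}
are within $O(n^{-1/2+2\epsilon})$ of $f(x)$, $Vx^{(1)}$, $x^{(4)}$ and $|\Pi x^{(1)}|$ respectively, where $x=U_\tau/\sqrt a$. Lemmas \ref{BE} and \ref{window}(b) now give (i). The sets $\{x:|\Pi x^{(1)}|\le y\}$ are convex and $p_h$ is bounded, which gives (iii).

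The statistic in (vi) lies in $\mathbb R^d\times\{y:\sum_ky_k=0\}$, and $(VG^{(1)},G^{(4)})$ is nonsingular on this space. Within this space, inner and outer parallel sets of a convex set are convex. So Lemma \ref{BE} and (N3) give (vi). In (iii) and (vi) we rename $4\epsilon$ as $\epsilon$.

\medskip
\emph{Part (v).} Optional stopping gives $E\tilde U_\tau=E\tilde U_{\bar n}$. Lemmas \ref{window}(c) and \ref{fixed} then give $EU_\tau=(\LL\bar\zeta)\log n+O(1)$. The fourth component is (v).

\medskip
\emph{Part (ii).} By Lemma \ref{window}(b), $E\tau=n+Ef(U_\tau)+O(1)$. In view of Lemma \ref{fixed}, it suffices to show that $Ef(U_\tau)-Ef(U_{\bar n})=O(1)$.

Apply (\ref{convex}) at $x=U_a$ with $s=a^{3/8}$. Off a negligible event, uniformly on $[a,a']$,
\[
 f(U_m)-f(\tilde U_m)=\nabla_sf(U_a)\cdot(U_m-\tilde U_m)+O(n^{3\epsilon}\omega_s(U_a)).
\]
By (\ref{omega}) and Lemma \ref{window}(c), it remains to prove
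\begin{equation}\label{goal}
 Ef(\tilde U_\tau)-Ef(\tilde U_{\bar n})=O(1).
\end{equation}

Let $t_0=\bar n-a$. Define $t_\pm(x)-t_0$ to be $f(x)\pm n^{1/3}$, truncated to the interval $\mathcal I=[-n^{(1+\epsilon)/2},n^{(1+\epsilon)/2}]$. The times $\sigma_\pm=a+\lfloor t_\pm(U_a)\rfloor$ are $\F_a$-measurable and lie in $(a,a')$ for large $n$. By Lemma \ref{window}(a), $\sigma_-\le\tau\le\sigma_+$ off a negligible event. Since $f$ is convex, $f(\tilde U_m)$ is a submartingale. Therefore
\begin{equation}\label{sandwich}
 Ef(\tilde U_{\sigma_-})-o(1)\le Ef(\tilde U_\tau)\le Ef(\tilde U_{\sigma_+})+o(1).
\end{equation}
Let $f_t(x)=Ef(x+\sqrt t\,\eta_0^*)$ and $F_\pm(x)=f_{t_\pm(x)}(x)-f_{t_0}(x)$. Conditioning on $\F_a$ and using the independent case of Lemma \ref{normal}(a), we get
\[
 Ef(\tilde U_{\sigma_\pm})-Ef(\tilde U_{\bar n})=EF_\pm(U_a)+O(1).
\]
For $t-t_0\in\mathcal I$, (N1) gives $|\nabla f_t-\nabla f_{t_0}|\le C|t-t_0|/t_0=O(n^{-\epsilon/2})$. Convexity and (N2) give
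\[
 0\le\partial_tf_t=\tfrac12\tr(\Omega D^2f_t)\le Ct^{-1/2}.
\]
Hence $F_\pm$ has Lipschitz constant $O(n^{-\epsilon/2})$. Lemmas \ref{normal}(a) and \ref{fixed} imply $EF_\pm(U_a)=EF_\pm(\sqrt a\,G)+o(1)$.

If $|u|\le|t_\pm(\sqrt a\,G)-t_0|$, then $1+u^2/n\le C(1+|G|^2)$. Using $\partial_tf_t\ge0$, we find
\[
 E|F_\pm(\sqrt a\,G)|\le C\int_{\mathcal I}
 \frac{E[(1+|G|^2)\,\tr\{\Omega D^2f_{t_0+u}(\sqrt a\,G)\}]}{1+u^2/n}\,du .
\]
Integrate by parts once against the density of $G$. As $\nabla f_t$ is uniformly bounded, the numerator is $O(n^{-1/2})$ uniformly in $u$. The integral is therefore bounded. With (\ref{sandwich}), this proves (\ref{goal}) and hence (ii).

\medskip
\emph{Part (iv).} Let $F(y)=\int_{|y|}^\infty w(x)\,dx$ for $y\in\mathbb R^h$. This function is smooth, even and compactly supported. Put $Z_m=\Pi S_m/\sqrt m$. Put $\hat Z_m=(H'\hat J_m^{-1}H)^{-1/2}(\hat\gamma_m-\gamma)$, with $\hat Z_m=0$ if $\hat J_m$ is singular. The integral on the left of (iv) equals $EF(\hat Z_\tau)-EF(Z)$. We pass from $\hat Z_\tau$ to $Z_\tau$, then to $Z_{\bar n}$, and then to $Z$.

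By (\ref{th}) and (\ref{J}), $\hat Z_m=Z_m+m^{-1/2}\psi_1(U_m/\sqrt m)+O_*(m^{-1})$ for a homogeneous quadratic map $\psi_1$. Lemma \ref{BE} and uniform integrability give
\[
 \sqrt n\,E[F(\hat Z_\tau)-F(Z_\tau)]\to E[\nabla F(Z)\cdot\psi_1(G)]=0,
\]
because the last integrand is odd in $G$.

Let $\mathcal AF(y)=\frac12\{\tr D^2F(y)-y\cdot\nabla F(y)\}$. Given $\F_m$, the vector $\Pi\zeta_{m+1}^{(1)}$ is centered with covariance $\Pi I(\hat\theta_m)\Pi'=\Id+O_*(m^{-1/2})$. Taylor's formula gives
\[
 E[F(Z_{m+1})-F(Z_m)\mid\F_m]=m^{-1}\mathcal AF(Z_m)+O_*(m^{-3/2}).
\]
Off a negligible event, $Z_m$ varies by at most $n^{-1/5}$ on $[a,a']$. Optional stopping, Lemma \ref{window}(b) and part (i) yield
\[
 \sqrt n\,E[F(Z_\tau)-F(Z_{\bar n})]
 =E\Bigl[\frac{\tau-\bar n}{\sqrt n}\mathcal AF(Z_\tau)\Bigr]+o(1)
 \to E[f(G)\mathcal AF(Z)].
\]
At $|y|=x$ we have $\mathcal AF(y)=-(p_hw)'(x)/\{2p_h(x)\}$. The function $x\mapsto E[f(G)\mid|Z|=x]$ is Lipschitz, by the representation (\ref{radial}) below. Integration by parts shows that the limit is $\int w(x)c(x)\,dx$.

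It remains to show that $EF(Z_m)-EF(Z)=o(m^{-1/2})$. Let $F_j(y)=EF(y+\sqrt{1-j/m}\,Z)$ and $y_j=S_j/\sqrt m$. The $F_j$ are even, and their derivatives are bounded uniformly in $j$ and $m$. Replace the increments by normal ones, one at a time, and expand to third order. We have $I(\hat\theta_j)-I=DI(\theta)[VS_j]/j+O_*(j^{-1})$, and the conditional third moments are within $O_*(j^{-1/2})$ of those under $E_\theta$. Thus
\begin{align*}
 EF(Z_m)-EF(Z)={}&\frac1{2\sqrt m}\sum_{j=1}^{m-1}\frac1j
 E\,\tr\bigl\{D^2F_{j+1}(\Pi y_j)\,\Pi\,DI(\theta)[Vy_j]\,\Pi'\bigr\}\\
 &+\frac1{6m^{3/2}}\sum_{j=1}^{m-1}E[D^3F_{j+1}(\Pi y_j)]\cdot E_\theta(\Pi\zeta^{(1)})^{\otimes3}
 +O\Bigl(\frac{\log2m}m\Bigr).
\end{align*}
Each summand is the expectation of an odd function of $y_j$. Projecting $y_j$ onto the ball of radius $m^\epsilon$ changes this expectation by $O(m^{-q})$ for every $q$. The resulting function is odd and $Cm^\epsilon$-Lipschitz. Since $S_j=L_j^{(1)}$ and $G$ is symmetric, Lemma \ref{normal}(a) bounds its expectation by $Cm^{\epsilon-1/2}$. The whole expression is $O(m^{\epsilon-1}\log2m)$. This proves (iv). \hfill$\Box$

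\bigskip
\noindent{\bf Proof of Theorem \ref{signs}}\\
By symmetry, $2\kappa=E[\Lambda_{\max}(T(G))-\Lambda_{\min}(T(G))]$. This is zero when $r=1$. Suppose that $r\ge2$ and $\kappa=0$. Since $G$ has full support in $\E$, every value of $T$ is a multiple of the identity. The same is then true of
\[
 E_\theta[T(\zeta)\mid X,\xi]=\lambda B'zz'B-B'IB .
\]
Now $B'IB=\Id$, while $B'zz'B$ has rank at most one. So $B'z=0$ almost surely, which contradicts $B'IB=\Id$. This proves (i).

Write $G=G^\perp+B_0Z$, where $G^\perp$ is centered normal and independent of $Z$. With $\upsilon$ independent and uniform on the unit sphere of $\mathbb R^h$,
\begin{equation}\label{radial}
 \phi(x):=Ef(G^\perp+xB_0\upsilon)=E\bigl[f(G)\bigm||Z|=x\bigr],\qquad x>0.
\end{equation}
The first expectation defines a convex, even, Lipschitz function on $\mathbb R$. If $T(B_0y)$ is a multiple of the identity for every $y$, then $\phi$ is affine and hence constant. Otherwise fix $x>0$ and consider
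\[
 f(G^\perp+xB_0\upsilon)+f(G^\perp-xB_0\upsilon)-2f(G^\perp).
\]
This is a continuous nonnegative function of $(G^\perp,\upsilon)$. It is positive at some point $(0,\upsilon)$ of their support. Hence $\phi(x)>\phi(0)$, and convexity gives $\phi'(x)>0$. The lower bound in (ii) follows from Theorem \ref{main}(iv) with any nonzero $w\ge0$.

For $H=\Id$, minimizing $n$ means maximizing the least eigenvalue of the block diagonal matrix $I$. Suppose that the least eigenvalue of block $k$ exceeds $\Lambda_{\min}(I)$. Transfer a small fixed fraction of $\pi_k(\theta,\cdot)$ in equal parts to the other treatments. Every other block increases by a positive definite matrix, while block $k$ stays above the old minimum. This contradicts optimality. So all $K$ blocks have the same least eigenvalue, and $r\ge K$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
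\item Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.
\item Chang, Y.-c. I. (1996). Sequential fixed size confidence regions for regression parameters in generalized linear models. \emph{Statist. Sinica} 6, 899--916.
\item Chang, Y.-c. I. and Park, E. (2011). Sequential estimation for covariate-adjusted response-adaptive designs. arXiv:1106.3814.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
\item Coad, D. S. and Woodroofe, M. (1998). Approximate bias calculations for sequentially designed experiments. \emph{Sequential Anal.} 17, 1--31.
\item Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. \emph{J. Roy. Statist. Soc. B} 53, 629--643.
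\item Dragalin, V. P., Tartakovsky, A. G. and Veeravalli, V. V. (2000). Multihypothesis sequential probability ratio tests II: Accurate asymptotic expansions for the expected sample size. \emph{IEEE Trans. Inform. Theory} 46, 1366--1383.
\item Fang, H. and Ma, W. (2026). CBARA: Covariate-balanced-and-adjusted response-adaptive randomization. arXiv:2604.25565.
\item Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S. and Khamaru, K. (2026). Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184.
\item Lai, T. L. and Siegmund, D. (1979). A nonlinear renewal theory with applications to sequential analysis II. \emph{Ann. Statist.} 7, 60--76.
\item Landers, D. and Rogge, L. (1976). The exact approximation order in the central-limit-theorem for random summation. \emph{Z. Wahrsch. Verw. Gebiete} 36, 269--283.
\item Liu, J. and Song, Y. (2026). Sequential multiple testing: A second-order asymptotic analysis. arXiv:2603.04685.
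\item Nagai, K. and Zhang, C.-H. (2006). Nonlinear renewal theorems for random walks with perturbations of intermediate order. arXiv:math/0611693.
\item Park, E. and Chang, Y.-c. I. (2013). Multiple-stage sampling procedure for covariate-adjusted response-adaptive designs. \emph{Stat. Methods Med. Res.}, doi:10.1177/0962280213490091.
\item Rosenberger, W. F., Vidyashankar, A. N. and Agarwal, D. K. (2001). Covariate-adjusted response-adaptive designs for binary response. \emph{J. Biopharm. Statist.} 11, 227--236.
\item Tu, F. and Hu, F. (2026). On the theory of covariate-adjusted response-adaptive designs in precision medicine. arXiv:2612.21358.
\item Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.
\item Woodroofe, M. and Coad, D. S. (1997). Corrected confidence sets for sequentially designed experiments. \emph{Statist. Sinica} 7, 53--74.
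\item Woodroofe, M. and Keener, R. (1987). Asymptotic expansions in boundary crossing problems. \emph{Ann. Probab.} 15, 102--114.
\item Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. \emph{Ann. Statist.} 35, 1166--1182.
\end{list}

\end{document}
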